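\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{open}{Open problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\bin}{\mathrm{bin}}

\title{Finite-State Complexity and the State-Size of Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-state complexity of a string is the least total length of an encoded finite transducer and an input on which it prints the string. We ask how many states a minimal description uses when the string is as simple as $0^N$. We work with the standard encoding of transducers and any fixed primitive binary string $w$. Our main result is that, for almost all $N$, every minimal description of $w^N$ has $\log_5(\log N/\log\log\log\log N)+O(1)$ states. For each fixed $n$, the number of $N\le X$ for which $w^N$ lies on level $n$ of the state-size hierarchy has order $X^{1-5^{-n-1}}$. We also show that squaring can take a string from an arbitrarily high level to the first.

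\smallskip\noindent
Keywords: finite transducers, descriptional complexity, state-size hierarchy, unary strings, almost squares
\end{abstract}

\section{Introduction}

Finite-state complexity is a computable analogue of Kolmogorov complexity, introduced by Calude, Salomaa and Roblot~\cite{CSR}. A string is described by a finite transducer together with an input, and both are charged for. In~\cite{CSRsize} the same authors sort strings into levels according to the number of states needed in a minimal description, and prove that this \emph{state-size hierarchy} is infinite. Their witnesses are concatenations of long powers of many different strings. Many states are useful there because there are many patterns to store.

We ask what happens when there is only one pattern. How does the number of states in a minimal description of $0^N$, or of $w^N$, depend on $N$? It is known that the complexity of such a power has order $\sqrt N$~\cite{CSR}, and a single state achieves this order. One might therefore expect a bounded number of states to suffice for a minimal description.

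In fact the number is unbounded, and it obeys a precise law. All our results concern the standard encoding of~\cite{CSRsize} and a fixed primitive string $w$, for instance $w=0$. Our main result (Theorem~\ref{thm:main}) says that, for all $N$ outside a set of density zero, every minimal description of $w^N$ has
\[
\log_5\frac{\log N}{\log\log\log\log N}+O(1)
\]
states. No exponent needs more than $\log_4\log N+O(1)$ states. The complexity of $w^N$ is $\sqrt{8|w|N}$ plus a term whose typical order is $N^{1/10}$ (Theorem~\ref{thm:complexity}).

We also find the size of each level. For fixed $n$, the number of exponents $N\le X$ on level $n$ lies between two constant multiples of $X^{1-5^{-n-1}}$ when $X$ is large (Theorem~\ref{thm:levels}). Thus the first level contains about $X^{24/25}$ exponents and the second about $X^{124/125}$. In particular, the strictness of the hierarchy conjectured in~\cite[Conjecture~4.2]{CSRsize} holds even among unary strings. Finally, $w^{2N}$ can be on the first level while $w^N$ is arbitrarily high (Theorem~\ref{thm:squares}), contrary to~\cite[Conjecture~6.1]{CSRsize}.

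The base $5$ has the following informal explanation, for $w=0$. A loop that prints $0^a$ and is used $k$ times costs $2a+k$ bits. If $ak$ is close to $N$ and $|2a-k|$ is about $D$, this exceeds the ideal cost $\sqrt{8ak}$ by about $D^2/\sqrt N$. Such products $ak$ have mean spacing about $\sqrt N/D$, so printing the remaining $N-ak$ symbols should cost about $(\sqrt N/D)^{1/2}$. The two losses balance at $D=N^{3/10}$. This leaves about $N^{1/5}$ symbols, and the next state faces the same problem for them. The process stops when the remainder is too small to pay for the name of another state. For a proof we must show that every minimal description works this way, and that remainders selected by an optimisation still behave like typical integers after unboundedly many rounds.

The closest arithmetical work is Chan's study of \emph{almost squares}, which are products near $x$ of two factors within $O(x^\theta)$ of $\sqrt x$. We use the reduction to differences of two squares and the elementary gap bound $O(x^{1/4})$ as in~\cite{Chan1}. For $1/4<\theta\le 1/2$, Chan conjectured that almost all intervals of length $x^{1/2-\theta+\delta}$ contain an almost square, and he proved this for the length $x^{1-2\theta}\log^{5+\delta}x$, where $\delta>0$ is arbitrary~\cite{Chan6}. We need the conjectured exponent near $\theta=3/10$, with no loss of $x^\delta$, and obtain it by a direct second moment computation in Lemma~\ref{lem:points}. We have not been able to compare that lemma with the sequel~\cite{Chan7}, and claim no priority for it.

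\section{Preliminaries}

We recall the definitions of~\cite{CSRsize}. A \emph{transducer} $T$ has states $1,\dots,n$, of which $1$ is the start state. For each state and each input symbol in $\{0,1\}$ it has one transition, with a target state and an output in $\{0,1\}^*$. A transition is a \emph{loop} if its target equals its source. The string $T(p)$ is the concatenation of the outputs along the run on input $p$, and $(T,p)$ is a \emph{description} of $T(p)$.

In the \emph{standard encoding} a transition with output $v$ takes $2|v|+2$ bits. If it is not a loop it takes a further $2|\bin(q)|$ bits, where $\bin(q)$ is the binary representation of its target. Suppose that the transition $e$ has target $q_e$, has an output of length $b_e$, and is used $k_e$ times on input $p$. The \emph{size} of the description is the length of the encoding plus $|p|$, that is,
\begin{equation}\label{eq:size}
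\|(T,p)\|=4n+\sum_e(2b_e+k_e)+2\sum_{e\text{ not a loop}}|\bin(q_e)|.
\end{equation}
The \emph{finite-state complexity} $C(x)$ is the least size of a description of $x$. Descriptions of this size are \emph{minimal}. The language $L_{\le n}$ consists of the strings having a minimal description with at most $n$ states, and \emph{level} $n$ is $L_{=n}=L_{\le n}\setminus L_{\le n-1}$.

A nonempty string is \emph{primitive} if it is not a power of a shorter string, or equivalently, if its cyclic rotations are distinct. Throughout the paper $w\in\{0,1\}^*$ is a fixed primitive string, and
\[
\ell=|w|,\qquad c=2\ell,\qquad \gamma=2\sqrt c=\sqrt{8\ell}.
\]
We write $f\ll g$ for $f=O(g)$, and $f\asymp g$ for $f\ll g\ll f$. All constants may depend on $w$. Logarithms are natural unless a base is shown, and $y_+=\max(y,0)$. A statement holds for \emph{almost all} $N$ if it fails for only $o(X)$ integers $N\le X$. We often use the inequality
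\begin{equation}\label{eq:concave}
\tfrac12\sqrt R\le\sqrt{N-R}+\sqrt R-\sqrt N\le\sqrt R\qquad(0\le R\le N/2),
\end{equation}
which follows from $\sqrt N-\sqrt{N-R}=R/(\sqrt N+\sqrt{N-R})$.

\section{Minimal descriptions of powers}

In this section we reduce the study of minimal descriptions to an iteration on integers.

Our upper bounds use transducers of the shape that appears in the proof of~\cite[Theorem~4.1]{CSRsize}. Let $N=a_1k_1+\dots+a_mk_m$, with positive integers $a_i,k_i$. For $m\ge2$ take states $1,\dots,m-1$. On input $0$, state $i$ has a loop with output $w^{a_i}$. On input $1$ it passes to state $i+1$ with empty output, except that the last state has a loop with output $w^{a_m}$. The input $0^{k_1}10^{k_2}1\cdots10^{k_{m-1}}1^{k_m}$ produces $w^N$. For $m=1$ take one state whose second loop has empty output. By~\eqref{eq:size},
\begin{equation}\label{eq:chain}
C(w^N)\le h(m-1)+\sum_{i=1}^m(ca_i+k_i),
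\end{equation}
where $h(n)=4$ for $n\le1$ and
\[
h(n)=4n+\sum_{q=2}^n(1+2|\bin(q)|)\qquad(n\ge2).
\]

A \emph{pair for} an integer $N\ge1$ is a pair $(a,k)$ of positive integers with $N/2\le ak\le N$. Its \emph{product} is $P=ak$, its \emph{remainder} is $R=N-P$, and its \emph{excess} is
\begin{equation}\label{eq:excess}
ca+k+\gamma\sqrt R-\gamma\sqrt N
=\bigl(ca+k-\gamma\sqrt P\bigr)+\gamma\bigl(\sqrt P+\sqrt R-\sqrt N\bigr).
\end{equation}
Both terms on the right are nonnegative. Let $E(N)$ be the least excess of a pair for $N$. A pair is \emph{near-optimal} if its excess is at most $E(N)+N^{1/30}$. If $R$ is the remainder of a near-optimal pair, we call $R$ a \emph{successor} of $N$ and write $N\to R$. Every $N\ge1$ has at least one successor.

\begin{lemma}\label{lem:pairs}
Let $N\ge1$.
\begin{enumerate}
\item[(i)] A pair for $N$ of excess at most $t$ has $R\le t^2$. It satisfies $4cP=s^2-d^2$, where $s=ca+k$ and $d=|ca-k|$. If $t\le\sqrt N$, then $d\ll N^{1/4}t^{1/2}$.
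\item[(ii)] If $s>d\ge0$ are integers and $R=N-c(s^2-d^2)$ lies in $[0,N/2]$, then $E(N)\ll d^2/\sqrt N+\sqrt R$.
\item[(iii)] $E(N)\ll N^{1/8}$.
\item[(iv)] We can write $N=\sum_{i=1}^m a_ik_i$ with $m\le4$ and $\sum_i(ca_i+k_i)\le\gamma\sqrt N+E(N)+O(N^{1/32})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Both terms in~\eqref{eq:excess} are at most $t$. The second gives $R\le t^2$ by~\eqref{eq:concave}. The first gives $d^2=(s-\gamma\sqrt P)(s+\gamma\sqrt P)\le t(2\gamma\sqrt N+t)$.

(ii) For the pair $(s+d,c(s-d))$ the first term in~\eqref{eq:excess} is $2c(s-\sqrt{s^2-d^2})\le2cd^2/s$, and $s\gg\sqrt N$. The second term is at most $\gamma\sqrt R$.

(iii) We may assume that $N$ is large. Apply (ii) with $s=\lceil\sqrt{N/c}\,\rceil$ and $d=\lceil\sqrt{s^2-N/c}\,\rceil$. Here $d\ll N^{1/4}$ and $0\le R\le2cd$.

(iv) Take a pair of least excess for $N$, with remainder $R_1$. Do the same for $R_1$, leaving $R_2$, and for $R_2$, leaving $R_3$. Finish with the pair $(1,R_3)$, and stop earlier if a remainder is zero. By (i) and (iii), $R_i\ll N^{4^{-i}}$. The sum of the costs $ca_i+k_i$ telescopes, and is at most $\gamma\sqrt N+E(N)+E(R_1)+E(R_2)+c+R_3$, with absent terms omitted. Now use (iii).
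\end{proof}

Put $\lambda_j=\log(j+3)$. Up to a constant factor, this is the cost of one more state in~\eqref{eq:chain} when about $j$ are present.

\begin{proposition}\label{prop:structure}
There is a constant $K\ge1$ with the following property. If a minimal description of $w^N$, $N\ge1$, has $n$ states, then there are integers $N=N_0>N_1>\dots>N_J\ge0$ such that:
\begin{enumerate}
\item[(a)] $N_j\ge K\lambda_j^2$ for $j<J$, and $N_J<K\lambda_J^2$;
\item[(b)] $J-1\le n\le J+O(1)$, and $n=\max(1,J-1)$ if $N_J=0$;
\item[(c)] $N_{j+i}\le K^2N_j^{4^{-i}}$ whenever $i,j\ge0$ and $j+i<J$;
\item[(d)] if $N_j\ge K\lambda_j^{31}$, then $j<J$ and $N_j\to N_{j+1}$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:CE}
C(w^N)=\gamma\sqrt N+E(N)+O(N^{1/32}).
\end{equation}
\end{proposition}

\begin{proof}
Every state is visited by the run. Otherwise we could reduce the size by deleting an unvisited state, turning the transitions into it into loops, and renumbering the other states in order.

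Call a move of the run \emph{free} if it enters a state not visited before. The $n-1$ free moves use distinct transitions, which are not loops and have targets $2,\dots,n$. Let $z_e$ be $2b_e$ plus the number of non-free moves that use $e$. Then~\eqref{eq:size} gives
\begin{equation}\label{eq:lower}
C(w^N)\ge h(n)+\sum_e z_e.
\end{equation}
Put $P_e=b_ek_e/\ell$, so that $\sum_eP_e=N$. We have $z_e\ge0$ and $z_e\ge2b_e+k_e-1\ge\sqrt{8b_ek_e}-1$. By~\eqref{eq:concave}, $\sqrt{8x}+\sqrt{8y}\ge\sqrt{8(x+y)}+1$ for $x,y\ge1$. Hence every set $F$ of transitions satisfies
\begin{equation}\label{eq:set}
\sum_{e\in F}z_e\ge\gamma\Bigl(\sum_{e\in F}P_e\Bigr)^{1/2}-1.
\end{equation}

List the transitions as $e_1,\dots,e_{2n}$ in non-increasing order of $P_e$, and put $N_j=\sum_{i>j}P_{e_i}$. Let $J$ be the first index with $N_J<K\lambda_J^2$. Then (a) holds. Call $e$ \emph{regular} if it is a loop, $P_e>0$, and $\ell$ divides $b_e$. In that case $(a,k)=(b_e/\ell,k_e)$ has $ak=P_e$ and $ca+k=z_e$. We prove by induction that $e_1,\dots,e_J$ are regular. During the induction, implied constants do not depend on $K$.

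Suppose that $e_1,\dots,e_j$ are regular. Then $M=N_j$ is an integer, and $j\le n+1$ because there are at most $n+1$ loops. If $M\ge1$, apply~\eqref{eq:chain} to the pairs of $e_1,\dots,e_j$ together with the pairs that Lemma~\ref{lem:pairs}(iv) gives for $M$. Comparison with~\eqref{eq:lower} yields
\begin{equation}\label{eq:compare}
h(n)+\sum_{i>j}z_{e_i}\le h(j+3)+\gamma\sqrt M+E(M)+O(M^{1/32}).
\end{equation}
Now let $j<J$, and put $\Theta=\max(M^{1/8},\lambda_j)$. By (a), $\Theta\le K^{-3/8}\sqrt M$. Since $h(n)\ge h(j-1)$,
\begin{equation}\label{eq:tail}
\sum_{i>j}z_{e_i}\le\gamma\sqrt M+E(M)+O(M^{1/32}+\lambda_j)\le\gamma\sqrt M+O(\Theta).
\end{equation}

Write $e=e_{j+1}$ and $R=N_{j+1}$. If $P_e<M/2$, the transitions $e_i$ with $i>j$ can be split into two sets, in each of which the numbers $P_{e_i}$ sum to at least $M/4$. By~\eqref{eq:set} and~\eqref{eq:concave}, the left side of~\eqref{eq:tail} is then at least $\frac54\gamma\sqrt M-2$, which is impossible for large $K$. So $R\le M/2$. Splitting off $e$ alone, we see that the left side is at least $\gamma\sqrt M+\frac\gamma2\sqrt R-2$. We also have $z_e\ge\gamma\sqrt M-\gamma\sqrt R-1$. It follows that
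\begin{equation}\label{eq:rest}
R\ll\Theta^2,\qquad\sum_{i>j+1}z_{e_i}\ll\Theta.
\end{equation}

By~\eqref{eq:tail}, both $b_e$ and $k_e$ are $O(\sqrt M)$. Their product is at least $M/2$, so both are $\gg\sqrt M$. For large $K$ we therefore have $b_e\ge\ell$ and $k_e-1>\sum_{i>j+1}z_{e_i}$. Hence there are two successive uses of $e$ between which every move is free or uses one of $e_1,\dots,e_j$.

Suppose that some move between these two uses is not a loop. The last such move enters the source of $e$, which has already been visited. It is thus neither free nor a use of $e_1,\dots,e_j$, a contradiction. So all the moves in between are loops, and they use only $e_1,\dots,e_j$. Consequently $e$ is a loop, and its output occurs in $w^N$ at two positions whose difference is congruent to $b_e$ modulo $\ell$. Since $w$ is primitive, a substring of $w^N$ of length at least $\ell$ determines its position modulo $\ell$. Thus $\ell\mid b_e$, and $e$ is regular. This completes the induction, and shows that $N_0,\dots,N_J$ are strictly decreasing integers.

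We have also shown that $(b_e/\ell,k_e)$ is a pair for $M$. By~\eqref{eq:set}, its excess is at most $\sum_{i>j}z_{e_i}+1-\gamma\sqrt M$. Together with~\eqref{eq:tail} this proves (d), since the error there is $O(M^{1/31})$ under the hypothesis of (d), and $M\ge K$. For $j=0$ and large $N$ the same bound on the excess gives $C(w^N)\ge\gamma\sqrt N+E(N)-1$. The other half of~\eqref{eq:CE} follows from~\eqref{eq:chain} and Lemma~\ref{lem:pairs}(iv).

For large $K$, \eqref{eq:rest} gives $N_{j+1}<K\max(N_j^{1/4},\lambda_j^2)$. If $j+1<J$, then (a) forces $N_{j+1}<KN_j^{1/4}$. Iteration gives (c).

Now fix $K$. We already know that $J\le n+1$. If $N_J\ge1$, then~\eqref{eq:compare} with $j=J$ gives $h(n)\le h(J+3)+O(\lambda_J)$. Each increment of $h$ beyond $J+3$ is at least $\lambda_J$, so $n\le J+O(1)$. If $N_J=0$, we apply~\eqref{eq:chain} to the pairs of $e_1,\dots,e_J$ alone and get $h(n)\le h(J-1)$. This proves (b).
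\end{proof}

\begin{corollary}\label{cor:worst}
For every $N\ge3$, each minimal description of $w^N$ has at most $\log_4\log N+O(1)$ states.
\end{corollary}

\begin{proof}
Let $i=\lceil\log_4\log N\rceil$. If $i<J$, then $N_i\le3K^2$ by (c). Hence $J\le i+3K^2$, and (b) applies.
\end{proof}

\begin{example}
Some large exponents need only one state. For $N=ca^2$, the pair $(a,ca)$ gives a one-state description of size $\gamma\sqrt N+4$. By~\eqref{eq:lower} and~\eqref{eq:set}, a minimal description with more states would have size at least $h(2)+\gamma\sqrt N-1=\gamma\sqrt N+12$. For instance, $0^{2a^2}\in L_{=1}$ for every $a\ge1$.
\end{example}

\section{Finite-state complexity of powers}

By Lemma~\ref{lem:pairs}, the function $E$ is governed by differences of two squares. For an integer $D\ge1$, let $\Omega_D$ be the set of integer \emph{points} $(s,d)$ with $0\le d<D$ and $s>d$. The \emph{value} of a point is $s^2-d^2$.

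\begin{lemma}\label{lem:points}
Let $X$ be large, and let $I$ be an interval of length $Y\gg X^{0.98}$ with both endpoints $\asymp X$. Suppose that
\[
X^{0.29}\ll D\ll X^{0.32},\qquad X^{0.19}\ll H\ll X^{0.26},
\]
and put $\mu=DH/\sqrt X$. The following hold for the points of $\Omega_D$.
\begin{enumerate}
\item[(i)] The number of points with value in $I$ is $\asymp DY/\sqrt X$.
\item[(ii)] There are $O(D^2HY/X)$ pairs of distinct points whose values lie in $I$ and differ by at most $H$.
\item[(iii)] A family of disjoint subintervals of $I$, each of length $H$ and containing no value, has $O(Y/(\mu H))$ members.
\item[(iv)] A union of $r$ subintervals of $I$ of length $H$ contains the values of $O(\mu r+\sqrt{\mu rY/H})$ points.
\end{enumerate}
The implied constants depend only on those in the hypotheses.
\end{lemma}

\begin{proof}
Write $I=[S_0^2,S_1^2]$ and $\Lambda=\log(S_1/S_0)\asymp Y/X$. For fixed $d$, the value lies in $I$ when $s$ lies in an interval with endpoints $S_i+O(X^{0.14})$. Since $S_1-S_0\asymp Y/\sqrt X$, this proves (i).

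Next we estimate
\[
W=\sum(H-|Q-Q'|)_+,
\]
where the sum is over ordered pairs of distinct points $(s,d),(s',d')$ with values $Q,Q'\in[S_0^2-H,S_1^2]$. There are $O(H\log H)$ pairs $(d,d')$ with $0<|d-d'|(d+d')<H$. So the terms with $s=s'$ contribute $O(H^2\sqrt X\log X)$.

By symmetry, the other terms contribute twice as much as those with $u=s'-s\ge1$. Put $\Delta=d'^2-d^2$, so that
\[
Q'-Q=u(s+s')-\Delta=2us+u^2-\Delta.
\]
In a nonzero term, $\Delta/(2u)$ lies between $S_0-O(H)$ and $S_1+O(H)$. Thus $d<d'$ and $u\asymp\Delta/\sqrt X\ll X^{0.14}$. For fixed $d,d'$, the possible $u$ satisfy
\[
\sum\frac1u\le\Lambda+O\Bigl(\frac H{\sqrt X}+\frac{\sqrt X}\Delta\Bigr)=\Lambda+O\Bigl(\frac{\sqrt X}\Delta\Bigr).
\]
For fixed $d,d',u$, extend the sum to all integers $s$. The trapezoidal rule with step $2u$ integrates $(H-|y|)_+$ exactly, except on at most three cells, where the error is $O(u^2)$. Hence
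\[
\sum_{s\in\mathbb Z}(H-|2us+u^2-\Delta|)_+=\frac{H^2}{2u}+O(u)=\frac{H^2}{2u}\bigl(1+O(X^{-0.1})\bigr).
\]
Also $\sum_{d<d'<D}1/\Delta\le\sum_{d<d'<D}1/(d'(d'-d))\ll\log^2X$. With $W_0=\frac12D^2H^2\Lambda\asymp\mu^2Y$, we obtain
\[
W\le W_0+O\bigl(\mu^2YX^{-0.1}+H^2\sqrt X\log^2X\bigr).
\]
The hypotheses give $\mu\ll X^{0.08}$ and
\[
\frac{H^2\sqrt X}{\mu Y}=\frac HD\cdot\frac XY\ll X^{-0.01},\qquad
\frac{H^2\sqrt X}{\mu^2Y}=\frac{\sqrt X}{D^2}\cdot\frac XY\ll X^{-0.06}.
\]
Therefore $W\ll\mu^2Y$ and $W\le W_0+O(\mu Y)$. The first bound, with $2H$ in place of $H$, proves (ii).

Let $\nu(x)$ be the number of points with value in $(x-H,x]$, and let $\rho(x)=DH/(2\sqrt x)$. Then $\int_I\rho^2=W_0$. By (i), the diagonal terms of $\int_I\nu^2$ contribute $O(\mu Y)$, so
\[
\int_I\nu^2\le W+O(\mu Y)\le W_0+O(\mu Y).
\]
A point with value in $[S_0^2,S_1^2-H]$ contributes $\frac{DH^2}{2s}(1+O(X^{-0.36}))$ to $\int_I\nu\rho$. For each $d$, the sum of $1/s$ over these points is $\Lambda+O(X^{-0.36})$. Hence $\int_I\nu\rho\ge W_0-O(\mu^2X^{0.64})\ge W_0-O(\mu Y)$. Expanding the square, we get
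\begin{equation}\label{eq:variance}
\int_I(\nu-\rho)^2\ll\mu Y.
\end{equation}

For (iii), use~\eqref{eq:variance} with $H/2$ in place of $H$. Then $\nu$ vanishes on the right half of each interval of the family, so each contributes $\gg\mu^2H$ to the integral.

For (iv), extend $I$ and each of the $r$ subintervals to the right by $H$. Let $V$ be the union of the extended subintervals, so that $|V|\le2rH$. Each point to be counted contributes $H$ to $\int_V\nu$. By~\eqref{eq:variance} and the Cauchy--Schwarz inequality, $\int_V\nu\ll\mu|V|+\sqrt{|V|\mu Y}$.
\end{proof}

Values correspond to products through the factors $4c$ and $1/c$ in Lemma~\ref{lem:pairs}. Below we apply Lemma~\ref{lem:points} to intervals rescaled by such constants and slightly enlarged, without further comment.

\begin{lemma}\label{lem:E}
Let $X$ be large, and let $I\subseteq[X,2X]$ be an interval of length $Y\gg X^{0.98}$. Let $t=\kappa X^{1/10}$, where $X^{0.095}\le t\ll X^{1/8}$.
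\begin{enumerate}
\item[(i)] There are $O(\kappa^{5/2}Y)$ integers $N\in I$ with $E(N)\le t$.
\item[(ii)] The integers $N\in I$ with $E(N)>t$ can be covered by $O(\kappa^{-5/2}Y/t^2)$ intervals of length $t^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parameters $D\asymp X^{1/4}t^{1/2}$ and $H\asymp t^2$ are allowed in Lemma~\ref{lem:points}, and give $\mu\asymp\kappa^{5/2}$.

(i) By Lemma~\ref{lem:pairs}(i), $N=P+R$, where $0\le R\le t^2$ and $4cP$ is the value of a point of $\Omega_D$ for such a $D$. Apply Lemma~\ref{lem:points}(i).

(ii) Take $D=\lceil\delta X^{1/4}t^{1/2}\rceil$ and $H=\delta t^2$, where $0<\delta\le1/(2c)$ is a small constant. If $[N/c-H,N/c]$ contains the value of a point of $\Omega_D$, then $E(N)\ll\sqrt\delta\,t$ by Lemma~\ref{lem:pairs}(ii). So, for small $\delta$, this interval contains no value when $E(N)>t$. Among such $N$ choose a maximal set with mutual distances greater than $t^2/2$. The corresponding intervals are disjoint, and Lemma~\ref{lem:points}(iii) bounds their number. The intervals of length $t^2$ centred at the chosen integers form the cover.
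\end{proof}

\begin{theorem}\label{thm:complexity}
We have $C(w^N)=\sqrt{8\ell N}+O(N^{1/8})$ for all $N\ge1$. For $\kappa\ge1$, the inequalities
\[
\kappa^{-1}N^{1/10}\le C(w^N)-\sqrt{8\ell N}\le\kappa N^{1/10}
\]
hold outside a set of upper density $O(\kappa^{-5/2})$.
\end{theorem}

\begin{proof}
The first statement follows from~\eqref{eq:CE} and Lemma~\ref{lem:pairs}(iii). If $X$ is large in terms of $\kappa$ and the inequalities fail for $N\in[X,2X]$, then~\eqref{eq:CE} gives $E(N)\le2\kappa^{-1}X^{1/10}$ or $E(N)>\frac12\kappa X^{1/10}$. Apply Lemma~\ref{lem:E} and sum over dyadic intervals.
\end{proof}

\section{State-size of a typical power}

We now iterate the successor relation. It is not enough to know that most integers have successors of the expected size, because those successors might themselves all be exceptional. We exclude this by showing that, on most short intervals, the relation is a translation.

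\begin{lemma}\label{lem:blocks}
Let $X$ be large, and let $I\subseteq[X,2X]$ consist of $Y\ge X^{0.98}$ consecutive integers. Apart from $O(Y/\sqrt{\log X})$ elements, $I$ is a disjoint union of blocks of $\beta=\lceil X^{0.198}\rceil$ consecutive integers with the following property. For each block there is an integer $P$ such that every $N$ in the block has $N-P$ as its only successor, and
\[
X^{1/5}/\log X\le N-P\le4X^{1/5}\log X.
\]
\end{lemma}

\begin{proof}
Cut $I$ into blocks of $\beta$ integers, ignoring fewer than $\beta$ at the end. Put $t=X^{1/10}\sqrt{\log X}$ and $H=4t^2$. We discard four kinds of blocks.

First, discard the blocks containing an $N$ with $E(N)>t$. Since $\beta\le t^2$, Lemma~\ref{lem:E}(ii) shows that their total length is $O(Y(\log X)^{-5/4})$. In the other blocks, near-optimal pairs have excess at most $2t$. By Lemma~\ref{lem:pairs}(i), each such pair has remainder at most $H$ and determines a point of $\Omega_D$ of value $4cP$, for a suitable $D\asymp X^{3/10}(\log X)^{1/4}$. Define the \emph{position} of a point of $\Omega_D$ to be its value divided by $4c$. We consider only points whose positions are within $H$ of $I$. There are $O(DY/\sqrt X)$ of them.

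Second, discard the blocks within distance $X^{1/5}/\log X$ of a position. Their total length is $O(Y(\log X)^{-3/4})$.

Third, whenever two distinct points have positions at most $\beta$ apart, discard the blocks within distance $H$ of either position. By Lemma~\ref{lem:points}(ii), their total length is
\begin{equation}\label{eq:loss}
O(D^2\beta HY/X)=O(YX^{-0.001}).
\end{equation}

Fourth, discard each remaining block in which two different products occur. Such a block contains integers $N,N'$, possibly equal, with near-optimal pairs of products $P\ne P'$. Let $(s,d)$ and $(s',d')$ be the corresponding points. By the second step, $P$ and $P'$ lie to the left of the block, so both pairs are pairs for both $N$ and $N'$. By the third step, $\beta<|P-P'|\le2H$. The difference of the two excesses is
\[
f(x)=s-s'+\gamma\bigl(\sqrt{x-P}-\sqrt{x-P'}\bigr).
\]
Put $\xi=(2X)^{1/30}$. Near-optimality gives $f(N)\le\xi$ and $f(N')\ge-\xi$. By continuity, $|f(x)|\le\xi$ for some real $x$ between $N$ and $N'$.

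This $x$ lies in the range $\max(P,P')<x\le\min(P,P')+2H$. There $f$ is monotone and $|f'|\gg\beta H^{-3/2}$. So the solutions of $|f(x)|\le\xi$ in this range form an interval of length $O(\xi H^{3/2}/\beta)=O(X^{0.14})$, which is less than $\beta$. Each pair of points therefore accounts for $O(1)$ blocks. By Lemma~\ref{lem:points}(ii) there are $O(D^2HY/X)$ such pairs, and the total length discarded is again bounded by~\eqref{eq:loss}.

In each surviving block all near-optimal pairs have the same product $P$. The first two steps give the bounds on $N-P$.
\end{proof}

Call a step $N\to R$ \emph{typical} if $N^{1/5}/\log^2N\le R\le N^{1/5}\log^2N$. Let $U_Z$ be the set of integers $N$ that begin a sequence $N=N_0\to\dots\to N_j\to N_{j+1}$, $j\ge0$, in which $N_0,\dots,N_j\ge Z$ and the last step is not typical.

\begin{lemma}\label{lem:iterate}
For large $Z$, we have $|U_Z\cap[X,2X]|\ll X/\sqrt{\log Z}$, uniformly in $X$ and $Z$.
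\end{lemma}

\begin{proof}
Let $K_1$ be the implied constant in Lemma~\ref{lem:blocks}. If $X<Z/2$, the set is empty. For $X\ge Z/2$ we claim that, in every set $I\subseteq[X,2X]$ of at least $X^{0.98}$ consecutive integers, the proportion of elements of $U_Z$ is at most
\[
\frac{2K_1}{\sqrt{\log(Z/2)}}-\frac{K_1}{\sqrt{\log X}}.
\]
We use induction on $\lfloor X\rfloor$. Take a block given by Lemma~\ref{lem:blocks}. Every step from it is typical, so an element $N$ of the block can lie in $U_Z$ only if $N-P\in U_Z$. Let $X'$ be the least element of the block translated by $-P$. Then $X'=X^{1/5+o(1)}$, and therefore
\[
(X')^{0.98}\le\beta\le X'\le X^{1/4}.
\]
By the induction hypothesis, or trivially if $X'<Z/2$, the proportion of $U_Z$ in the translated block is at most $2K_1/\sqrt{\log(Z/2)}-2K_1/\sqrt{\log X}$. The elements of $I$ outside the blocks add a proportion of at most $K_1/\sqrt{\log X}$. This proves the claim.
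\end{proof}

\begin{theorem}\label{thm:main}
Let $w$ be primitive. There is a constant $K_w$ such that, for almost all $N$, the number $n$ of states in every minimal description of $w^N$ satisfies
\[
\left|\,n-\log_5\frac{\log N}{\log\log\log\log N}\right|\le K_w.
\]
\end{theorem}

\begin{proof}
Let $X$ be large, and put $y=\log\log\log X$ and $Z=y^{32}$. By Lemma~\ref{lem:iterate}, it suffices to treat $N\in[X,2X]\setminus U_Z$. Fix a minimal description of $w^N$, and take the sequence $N_0,\dots,N_J$ of Proposition~\ref{prop:structure}.

By Corollary~\ref{cor:worst} and (b), $J\ll\log\log X$. Hence $\lambda_i\le y+O(1)$ and $K\lambda_i^{31}\le Z$ for all $i\le J$. By (a) there is a first index $j\le J$ with $N_j<Z$. By (d) we have $N_0\to\dots\to N_j$, and these steps are typical because $N\notin U_Z$. Thus $Z^{1/6}\le N_j<Z$, and
\[
\log N_{i+1}=\frac{\log N_i}5\left(1+O\Bigl(\frac1{\sqrt{\log N_i}}\Bigr)\right)\qquad(i<j).
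\]
In particular $\log N_i\ge4^{j-1-i}\log Z$, so the product of the error factors is $1+o(1)$. It follows that $5^j\asymp\log N/\log y$, that is,
\[
j=\log_5\frac{\log N}{\log\log\log\log N}+O(1).
\]
Consequently $\lambda_j\sim y$. If $j+3<J$, then (c) gives $N_{j+3}\le K^2Z^{1/64}=K^2\sqrt y$, contradicting (a). So $j\le J\le j+3$, and (b) gives $n=j+O(1)$.
\end{proof}

Every nonempty string is a power of a primitive one, and the multiples of a fixed integer have positive density. Theorem~\ref{thm:main} therefore holds for all nonempty $w$.

For the worst exponents, Theorem~\ref{thm:main} and Corollary~\ref{cor:worst} give the order $\log\log N$, but they leave the constant open.

\begin{open}
Does every minimal description of $w^N$ have at most $(1+o(1))\log_5\log N$ states as $N\to\infty$ through all integers?
\end{open}

The base $4$ in Corollary~\ref{cor:worst} comes from the bound $O(x^{1/4})$ for gaps between almost squares, which~\cite{ChanCubes} reports as the best known.

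\section{Levels of the state-size hierarchy}

By Theorem~\ref{thm:main}, the exponents on any one level have density zero. We now count them. Fix $n\ge1$. In this section constants may also depend on $n$. Put
\[
Z=\lceil K\lambda_{n+1}^{31}\rceil,\qquad\theta_m=1-5^{-m},
\]
so that $\theta_m=\frac45+\frac15\theta_{m-1}$. Define $A_0=\{0,\dots,Z\}$, $B_0=\{0\}$ and, for $1\le m\le n+1$,
\begin{align*}
A_m&=A_0\cup\{N:\text{ some successor of $N$ lies in }A_{m-1}\},\\
B_m&=\{N>Z:\text{ $N$ has exactly one successor, and it lies in }B_{m-1}\}.
\end{align*}
The sets $A_m$ increase with $m$. Proposition~\ref{prop:structure} gives
\begin{align}
w^N\in L_{\le n}&\ \Longrightarrow\ N\in A_{n+1},\label{eq:A}\\
N\in B_m&\ \Longrightarrow\ w^N\in L_{=\max(1,m-1)}\qquad(1\le m\le n+1).\label{eq:B}
\end{align}
Indeed, in the first case $J\le n+1$ by (b). By (a) and (d), the sequence $N_j$ then reaches $A_0$ in at most $n+1$ successor steps. In the second case, for any minimal description, (d) forces $N_j\in B_{m-j}$ for $j=0,\dots,m$. So $J=m$ and $N_J=0$, and (b) applies.

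\begin{lemma}\label{lem:upper}
For $0\le m\le n+1$ and $X\ge1$, we have $|A_m\cap[0,X]|\ll X^{\theta_m}$.
\end{lemma}

\begin{proof}
The case $m=0$ is clear. For the induction step it suffices to count $N\in A_m\cap[X,2X]$ with $X$ large. Write $N=P+R$, where $P$ is the product of a near-optimal pair and $R\in A_{m-1}$.

If $E(N)\le X^{1/10}$, then Lemmas~\ref{lem:pairs}(i) and~\ref{lem:points}(i) leave $O(X^{4/5})$ choices for $P$, and $R\le4X^{1/5}$. This accounts for $O(X^{4/5+\theta_{m-1}/5})=O(X^{\theta_m})$ integers.

Otherwise $t<E(N)\le2t$, where $t=\kappa X^{1/10}\ll X^{1/8}$ and $\kappa\in\{1,2,4,\dots\}$. Then $R\le9t^2$, and $4cP$ is the value of a point of $\Omega_D$ with $D\asymp X^{1/4}t^{1/2}$. By Lemma~\ref{lem:E}(ii), all these values lie in a union of $r\ll\kappa^{-5/2}X/t^2$ intervals of length $H=t^2$. Since $\mu\asymp\kappa^{5/2}$, Lemma~\ref{lem:points}(iv) leaves only $O(X/t^2)$ choices for $P$. There are $O(t^{2\theta_{m-1}})$ choices for $R$. The number of $N$ is therefore
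\[
O\bigl(Xt^{-2(1-\theta_{m-1})}\bigr)=O\bigl(X^{\theta_m}\kappa^{-2(1-\theta_{m-1})}\bigr).
\]
The sum over $\kappa$ converges because $\theta_{m-1}<1$.
\end{proof}

For the lower bound we look for products that have no competitor nearby.

\begin{lemma}\label{lem:isolated}
There is a constant $\delta>0$ such that, for large $X$, some set $\mathcal P(X)\subseteq[X,2X]$ of $\gg X^{4/5}$ integers has the following properties. Each $P\in\mathcal P(X)$ equals $c(s^2-d^2)$ with integers $s>d$ and $0\le d<X^{3/10}$. For every integer $0\le R\le\delta^2X^{1/5}$, the only successor of $P+R$ is $R$.
\end{lemma}

\begin{proof}
Let $0<\delta<1$, $t=\delta X^{1/10}$ and $D=\lfloor X^{1/4}t^{1/2}\rfloor$. We take $X$ large in terms of $\delta$. The implied constants in this proof are then independent of $\delta$.

By Lemma~\ref{lem:points}(i), there are $\asymp D\sqrt X$ points $(s,d)\in\Omega_D$ with $P=c(s^2-d^2)\in[X,2X]$. For $0\le R\le t^2$, Lemma~\ref{lem:pairs}(ii) gives $E(P+R)\ll t$. Let $P'$ be the product of a near-optimal pair for $P+R$. By Lemma~\ref{lem:pairs}(i), $4cP'$ is the value of a point of $\Omega_{D'}$ and lies within $H$ of $4cP$, for suitable $D'\asymp D$ and $H\asymp t^2$. We take $D'\ge2cD$, so that $4cP$ is the value of the point $(2cs,2cd)\in\Omega_{D'}$.

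Discard $(s,d)$ if a point of $\Omega_{D'}$ other than $(2cs,2cd)$ has value within $H$ of $4cP$. By Lemma~\ref{lem:points}(ii), the number discarded is $O(D^2t^2)=O(\delta^{5/2}D\sqrt X)$. For small $\delta$, at least half the points survive. The survivors give distinct integers $P$, and for each of them $P'=P$ is forced.
\end{proof}

\begin{theorem}\label{thm:levels}
Let $w$ be primitive and let $n\ge1$. For all sufficiently large $X$,
\[
\bigl|\{N\le X:w^N\in L_{=n}\}\bigr|\asymp X^{1-5^{-n-1}},
\]
where the constants depend on $w$ and $n$.
\end{theorem}

\begin{proof}
The upper bound follows from~\eqref{eq:A} and Lemma~\ref{lem:upper}. The sums $P+R$ in Lemma~\ref{lem:isolated} are distinct, since each determines its successor $R$. Hence, for large $X$,
\[
|B_m\cap[0,3X]|\ge|\mathcal P(X)|\cdot|B_{m-1}\cap[0,\delta^2X^{1/5}]|.
\]
By induction, $|B_m\cap[0,X]|\gg X^{\theta_m}$ for large $X$. Now use~\eqref{eq:B} with $m=n+1$.
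\end{proof}

\begin{corollary}
Every level of the state-size hierarchy contains infinitely many strings $0^N$.
\end{corollary}

The conclusion of~\cite{CSRsize} asks whether the square of a string can lie on a lower level than the string itself. The drop can be arbitrarily large.

\begin{theorem}\label{thm:squares}
Let $w$ be primitive and let $n\ge1$. For all sufficiently large $X$, there are $\gg X^{4/5}$ integers $N\le X$ with $w^N\notin L_{\le n}$ and $w^{2N}\in L_{=1}$.
\end{theorem}

\begin{proof}
For $P=c(s^2-d^2)\in\mathcal P(X)$, put $N=P/2=\ell(s^2-d^2)$. Since $P\in B_1$, we have $w^{2N}\in L_{=1}$ by~\eqref{eq:B}. In view of~\eqref{eq:A}, it suffices to show that only $o(X^{4/5})$ of these $N$ lie in $A_{n+1}$. Put $t=X^{1/10}\log X$.

Consider first the $N$ with $E(N)>t$. By Lemma~\ref{lem:E}(ii), the corresponding values $s^2-d^2$ lie in a union of $r\ll X^{4/5}(\log X)^{-9/2}$ intervals of length $H=t^2$. Apply Lemma~\ref{lem:points}(iv) with $D=\lceil X^{3/10}\rceil$, so that $\mu\asymp\log^2X$. The number of such $N$ is $O(X^{4/5}(\log X)^{-9/4})$.

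Now suppose that $E(N)\le t$ and $N\in A_{n+1}$. By Lemma~\ref{lem:pairs}(i), $4c(N-R)=s'^2-d'^2$, where $R\in A_n$, $R\le4t^2$ and $d'\ll X^{3/10}\log X$. This equation can be written as
\[
s'^2-2(cs)^2=d'^2-2c^2d^2-4cR.
\]
By Lemma~\ref{lem:upper}, there are at most $X^{3/5+\theta_n/5+o(1)}$ triples $(d,d',R)$. Fix one, and denote the right side by $q$. If a solution exists, then $0<|q|\ll X$, because $\sqrt2$ is irrational. The number of ideals of norm $|q|$ in $\mathbb Z[\sqrt2]$ is at most the number of divisors of $|q|$, which is $X^{o(1)}$. The units of this ring are $\pm(1+\sqrt2)^i$, so each ideal has $O(\log X)$ generators $x+y\sqrt2$ with $|x|,|y|\le X$. Thus there are at most $X^{o(1)}$ solutions $(s,s')$ for each triple. Since $\theta_n<1$, the total is $o(X^{4/5})$.
\end{proof}

\section{Conclusion}

Under the standard encoding, the powers of a single primitive string already meet every level of the state-size hierarchy. For almost all exponents the level is determined up to an additive constant by the size of the exponent. The base $5$ comes from the balance between the cost of a loop and the cost of what it leaves unprinted. The fourfold logarithm comes from the cost of naming a state.

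Our arithmetical estimates use only the second moment of the number of almost squares in a short interval. This gives orders of magnitude, but no limit laws or asymptotic constants.

\begin{open}
Does $(C(w^N)-\sqrt{8\ell N})/N^{1/10}$ have a limiting distribution? Is the count in Theorem~\ref{thm:levels} asymptotic to a constant multiple of $X^{1-5^{-n-1}}$?
\end{open}

\end{document}
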